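# Upper and Lower Iteration Bounds for Row-and-Column Block Coordinate Gradient Descent in Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block coordinate gradient descent (BCGD) method of Yun, Tseng and Toh for minimizing $-\log\det X+\langle S,X\rangle$ plus an entrywise separable convex function of an $n\times n$ matrix. Each iteration changes one row and column, using a diagonal approximation of the Hessian. The stepsize is at most one and is found by limited minimization or by an Armijo test on the smooth part. The known bound of $O(n^3/\epsilon)$ iterations contains level-set constants that can be exponential in $n$. We show that, from any feasible point with optimality gap $e^0$, cyclic sweeps reach accuracy $\epsilon\in(0,1)$ in

$$O\Big(n^2\kappa^2e^0+n\Big(\frac{b}{a^2}+\frac{b^2\log^2 n}{a}\Big)\log\frac2\epsilon\Big)$$

iterations. Here $a$ and $b$ are the extreme eigenvalues of the inverse of the solution, scaled to unit diagonal, and $\kappa=b/a$. The first term is attained, up to a constant, on problems with $\kappa\le64$ and $e^0\ge n$. The one-sweep contraction factor behind the second term is optimal up to $\log^2n$ when $a\le1/4$ and $4\le b\le n/8$. A Gauss-Southwell rule with the same cost per iteration removes the term $b^2\log^2n/a$.

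**Key words.** Block coordinate gradient descent, complexity, covariance selection, Gauss-Southwell rule, linear convergence, lower bound

## 1 Introduction

In a Gaussian graphical model, conditional independence corresponds to zeros of the inverse covariance matrix. Covariance selection estimates this matrix from a sample covariance $\hat S\succeq0$ by solving

$$\min_{X\succ0}\ -\log\det X+\langle\hat S,X\rangle+\sum_{(i,j)\notin V}\rho_{ij}|X_{ij}|\quad\text{s.t.}\quad X_{ij}=0\ \ \forall(i,j)\in V,\tag{1}$$

or its dual

$$\min_{X\succ0}\ -\log\det X\quad\text{s.t.}\quad|X_{ij}-\hat S_{ij}|\le\rho_{ij}\ \ \forall(i,j)\notin V.\tag{2}$$

Here $\rho_{ij}=\rho_{ji}\ge0$, and $V$ is a symmetric set of off-diagonal positions. Both problems have the form

$$\min_{X\succ0}\ F(X):=f(X)+\sum_{i,j}P_{ij}(X_{ij}),\qquad f(X):=-\log\det X+\langle S,X\rangle,\tag{3}$$

with $S$ symmetric and $P_{ij}=P_{ji}$ proper, convex and lower semicontinuous. We assume that (3) has a solution $X^*$, which is then unique.

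D'Aspremont, Banerjee and El Ghaoui [2] and Friedman, Hastie and Tibshirani [3] solved (2) by minimizing over one row and column at a time. Yun, Tseng and Toh [16] replaced this minimization by a scaled proximal gradient step costing $O(n^2)$ operations. They proved that their BCGD method converges linearly and is $\epsilon$-optimal after $O(n^3/\epsilon)$ iterations [16, Theorem 5.1 and the subsequent discussion].

That bound carries the factor $(\bar\zeta/\underline\zeta)^2$, where $\underline\zeta I\preceq X\preceq\bar\zeta I$ on the initial level set. The factor can be exponential even for a trivial problem. In (2), take $\hat S=\mathbf 1\mathbf 1^T$, $\rho_{ij}=1$, $V=\emptyset$ and $X^0=\hat S+I$. The solution is $2I$. The level set contains both $X^0$ and $\mathrm{Diag}((n+1)2^{1-n},2,\dots,2)$, so $\bar\zeta/\underline\zeta\ge2^{n-1}$.

Later work treats cyclic methods with disjoint blocks, an $L$-Lipschitz gradient and, where applicable, a convexity modulus $\mu$. Beck and Tetruashvili [1] obtained bounds on the number of sweeps that are proportional to the number of blocks. For quadratic $f$, Sun and Hong [12] and Li et al. [6] reduced this factor to a squared logarithm by triangular truncation, a tool used earlier by Oswald [10]. The strongly convex bounds in [1, 6] require at least order $L/\mu$ sweeps per digit, and for (3) the available $L$ and $\mu$ are again level-set constants. Sun and Ye [13] showed that cyclic order can be much slower than random order. Recently, Park [11] found a variational formula for the contraction factor of successive subspace correction on composite quadratic problems.

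For (1) with a uniform penalty, Guillot et al. [4] proved that the proximal gradient method converges linearly, at a rate governed by the squared condition number of the iterates. Tran-Dinh, Kyrillidis and Cevher [14] and Lu [7] used self-concordance to analyze full proximal steps and randomized block Newton steps, respectively.

In this paper, we bound the complexity of BCGD for (3) in terms of the solution and the initial gap alone. Let $a$ and $b$ be the smallest and largest eigenvalues of $(X^*)^{-1}$ after symmetric scaling to unit diagonal, so that $0<a\le1\le b\le n$. Put

$$\kappa:=\frac ba,\qquad\tau(t):=\min\{n,\ t\log_2^2(2n)\},\qquad K:=\frac b{a^2}+\kappa\,\tau(b).\tag{4}$$

For the metrics and stepsize rules of Section 2, we prove the following.

- Cyclic BCGD needs $O(n^2\kappa^2e^0+nK\log(2/\epsilon))$ iterations (Theorem 4.1). For (1) and (2) with $\rho_{ii}>0$ and standard starting points, this is polynomial in $n$, $\max_i\hat S_{ii}/\rho_{ii}$ and $\log(1/\epsilon)$ (Corollary 5.1). To our knowledge, no polynomial bound was known for this method.
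- A Gauss-Southwell choice of the column costs $O(n^2)$ and replaces $K$ by $b/a^2$ (Theorem 4.2). The existence of an efficient rule of this type was asked in [16, Section 7].
- The order $n^2e^0$ is necessary for bounded $\kappa$ and $e^0\ge n$ (Theorem 6.1). Both terms of $K$ are necessary in the one-sweep estimate, up to the logarithms (Theorem 6.2).

Note that $K\le\kappa^2\big(1/b+a\log_2^2(2n)\big)$, while the scaled Hessian at $X^*$ has condition number $\kappa^2$. A sweep and a full gradient step both cost $O(n^3)$. Hence, when $b$ is large and $a\log^2n$ is small, the final rate of cyclic BCGD is better than the worst-case rate of the proximal gradient method with a constant stepsize. Bounds of order $L/\mu$ cannot show this. Our results concern BCGD on (3); they do not cover the arbitrary smooth functions allowed in [16], and we make no comparison with accelerated or Newton methods.

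Section 2 describes the method. Section 3 gives error bounds valid on the whole domain. Section 4 proves the complexity bounds, and Section 5 applies them to (1) and (2). Section 6 contains the lower bounds, and Section 7 lists open questions.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_j$ for the $j$th unit vector, and $t_+=\max\{t,0\}$. We put $\mathrm{gap}(X)=F(X)-F(X^*)$ and $e^0=\mathrm{gap}(X^0)$. For $X\succ0$, let $W=X^{-1}$, $\omega_j=W_{jj}$, $\Omega=\mathrm{Diag}(\omega_1,\dots,\omega_n)$, and

$$m(X):=\|\Omega^{-1/2}W\Omega^{-1/2}\|\in[1,n],\qquad\|D\|_X:=\|W^{1/2}DW^{1/2}\|_F,\qquad|D|_X:=\|\Omega^{1/2}D\Omega^{1/2}\|_F.$$

## 2 Block Coordinate Gradient Descent Method

In this section, we state the method and estimate a single step. Given $X\in\mathrm{dom}F$ and weights $H_{ij}=H_{ji}>0$, define

$$\bar D_{ij}:=\arg\min_t\Big\{(S-W)_{ij}t+\tfrac12H_{ij}t^2+P_{ij}(X_{ij}+t)\Big\},$$

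$$\Delta_{ij}:=(W-S)_{ij}\bar D_{ij}+P_{ij}(X_{ij})-P_{ij}(X_{ij}+\bar D_{ij}).$$

The optimality condition and the subgradient inequality give

$$(W-S)_{ij}-H_{ij}\bar D_{ij}\in\partial P_{ij}(X_{ij}+\bar D_{ij}),\qquad\Delta_{ij}\ge H_{ij}\bar D_{ij}^2.\tag{5}$$

The direction $D$ for column $j$ agrees with $\bar D$ in row and column $j$ and vanishes elsewhere. Its predicted decrease is $\Delta_j:=\Delta_{jj}+2\sum_{i\ne j}\Delta_{ij}$. Let $B_X(Z):=f(X+Z)-f(X)-\langle\nabla f(X),Z\rangle$, with value $+\infty$ unless $X+Z\succ0$. By convexity of the $P_{ij}$,

$$F(X+\alpha D)-F(X)\le-\alpha\Delta_j+B_X(\alpha D)\qquad\forall\alpha\in[0,1].\tag{6}$$

**BCGD method.** Start from $X^0\in\mathrm{dom}F$. At iteration $k$:

*Step 1.* Select weights $H_{ij}$ and a column $j$.

*Step 2.* Compute the direction $D$ for column $j$ at $X=X^k$.

*Step 3.* Set $X^{k+1}=X+\alpha D$, with $\alpha$ given by one of the following rules.

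**Limited minimization rule.** $\alpha$ minimizes $F(X+\alpha D)$ over $[0,1]$.

**Armijo rule.** For fixed $\beta,\sigma\in(0,1)$, $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ with $B_X(\alpha D)\le(1-\sigma)\alpha\Delta_j$.

By (6), this Armijo test implies the test $F(X+\alpha D)\le F(X)-\sigma\alpha\Delta_j$ of [16]. The two coincide for (2). For (1), ours is stricter when an entry changes sign between $X$ and $X+D$.

A *sweep* consists of $n$ iterations that select every column once. In the *cyclic* method the iterations form consecutive sweeps, whose orders may differ. After one initial inversion, an iteration costs $O(n^2)$ operations plus the scalar line search [16, Section 6].

**Assumption 1** *There is $\gamma\ge1$ such that $\gamma^{-1}\omega_i\omega_j\le H_{ij}\le\gamma\,\omega_i\omega_j$ for all $i,j$ at every iteration.*

Apart from a numerical safeguard, the implementation in [16] uses $H_{ij}=\omega_i\omega_j$, cyclic order and limited minimization.

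In Sections 2–5, Assumption 1 is in force. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, and the constants $c,c_0,c_1$, depend only on $\gamma,\beta,\sigma$. For limited minimization, read $\beta=\sigma=1/2$.

We use two elementary facts. First, if $D=d\mathbf e_j^T+\mathbf e_jd^T$, then

$$\|D\|_X^2=2\omega_jd^TWd+2(\mathbf e_j^TWd)^2,\qquad|D|_X^2\ge2\omega_jd^T\Omega d.\tag{7}$$

Thus $\|D\|_X^2\le4\omega_jd^TWd\le2m(X)|D|_X^2$.

Second, $B_X(Z)=\sum_i(\lambda_i-\log(1+\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $W^{1/2}ZW^{1/2}$. Each term is at least $\lambda_i^2/(2+2|\lambda_i|)$, and it is at most $\lambda_i^2$ if $|\lambda_i|\le1/2$. In particular $B_X(Z)\ge\|Z\|_X^2/(2+2\|Z\|_X)$. This gives the standard self-concordance estimates [8]

$$B_X(Z)\le\tfrac14\ \Rightarrow\ \|Z\|_X^2\le4B_X(Z),\qquad\quad\|Z\|_X\le\tfrac12\ \Rightarrow\ B_X(Z)\le\|Z\|_X^2.\tag{8}$$

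The first lemma shows that a small decrease controls both the predicted decrease and the length of the step.

**Lemma 2.1** *There is $c_0>0$ such that, if an iteration at $X$ with column $j$ decreases $F$ by $\delta\le c_0$, then*

$$\Delta_j\lesssim m(X)\delta,\qquad\|\alpha D\|_X^2\lesssim\delta,\qquad|\alpha D|_X^2\lesssim\delta.$$

**Proof.** We may assume $D\ne0$. Write $m=m(X)$. By (5) and (7), $|D|_X^2\le\gamma\Delta_j$ and $\|D\|_X^2\le2\gamma m\Delta_j$. By (8), the Armijo test holds whenever

$$\alpha\le\hat\alpha:=\min\{(8\gamma m\Delta_j)^{-1/2},\ (1-\sigma)/(2\gamma m)\}.$$

So the Armijo rule gives $\delta\ge\sigma\beta\hat\alpha\Delta_j\gtrsim\min\{(\Delta_j/m)^{1/2},\Delta_j/m\}$, and limited minimization does at least as well. For small $c_0$, this proves the first bound.

Under the Armijo rule, $B_X(\alpha D)\le\alpha\Delta_j\le\delta/\sigma$. If $c_0\le\sigma/4$, then (8) gives the second bound.

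Under limited minimization, $X^+=X+\alpha D$ minimizes $F$ on the segment $[X^+,X]$. The first-order condition and convexity of the $P_{ij}$ give $\delta\ge B_{X^+}(-\alpha D)$. If $c_0\le1/64$, then (8) yields $\|\alpha D\|_{X^+}^2\le4\delta$. Hence $X\succeq X^+/2$ and $\|\alpha D\|_X^2\le16\delta\le1/4$. Now (6) and (8) give $\alpha\Delta_j\le17\delta$.

In both cases, $|\alpha D|_X^2\le\gamma\alpha\Delta_j\lesssim\delta$, since $\alpha\le1$. ∎

## 3 Global Error Bounds

In this section, we compare an arbitrary $X\in\mathrm{dom}F$ with $X^*$.

Let $W^*=(X^*)^{-1}$. Consider a change of variables $X_{ij}\mapsto s_is_jX_{ij}$ with $s_i>0$, together with $H_{ij}\mapsto H_{ij}/(s_is_j)^2$. It preserves the form of (3), the method, Assumption 1, and the quantities $a$, $b$, $m(X)$ and $\mathrm{gap}(X)$. In Sections 3 and 4, we may therefore assume

$$W^*_{jj}=1\quad\forall j,\qquad aI\preceq W^*\preceq bI.$$

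Optimality of $X^*$ means $(W^*-S)_{ij}\in\partial P_{ij}(X^*_{ij})$. Hence

$$Q_{ij}(t):=P_{ij}(t)-P_{ij}(X^*_{ij})-(W^*-S)_{ij}(t-X^*_{ij})\ge0.$$

Put $E=X-X^*$ and $N=W-W^*=-WEW^*$, and define

$$\Gamma_j(X):=-\sum_iN_{ij}E_{ij},\qquad Q_j(X):=\tfrac12Q_{jj}(X_{jj})+\sum_{i>j}Q_{ij}(X_{ij}),\qquad\varrho_j(X)^2:=\sum_i\omega_i\omega_jE_{ij}^2.$$

The next lemma bounds the error in one column by its predicted decrease. Keeping the last term on the left is what makes the bound useful far from $X^*$.

**Lemma 3.1** *For every $X\in\mathrm{dom}F$ and every $j$,*

$$\Gamma_j(X)+Q_j(X)+\tfrac12(N_{jj}E_{jj})_+\le\Delta_j+\sqrt{\gamma\Delta_j}\,\varrho_j(X).\tag{9}$$

**Proof.** By (5), $N_{ij}-H_{ij}\bar D_{ij}\in\partial Q_{ij}(X_{ij}+\bar D_{ij})$. Since $Q_{ij}(X^*_{ij})=0$,

$$Q_{ij}(X_{ij}+\bar D_{ij})\le(N_{ij}-H_{ij}\bar D_{ij})(E_{ij}+\bar D_{ij}).$$

Also $\Delta_{ij}=N_{ij}\bar D_{ij}+Q_{ij}(X_{ij})-Q_{ij}(X_{ij}+\bar D_{ij})$. Together with $H_{ij}\bar D_{ij}^2\le\Delta_{ij}$, these give

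$$\big(Q_{ij}(X_{ij})-N_{ij}E_{ij}\big)_+\le\Delta_{ij}+\sqrt{H_{ij}\Delta_{ij}}\,|E_{ij}|.$$

Sum over $i$. On the left, drop $Q_{ij}\ge0$ for $i<j$. For $i=j$, use $(q-x)_+\ge q/2-x+x_+/2$, which holds for all $q\ge0$ and real $x$. On the right, use the Cauchy-Schwarz inequality and Assumption 1. ∎

Let $\mathcal L=\{j:\omega_j>4\}$ and

$$\Gamma:=\sum_j\Gamma_j(X),\qquad Q:=2\sum_jQ_j(X),\qquad R:=\sum_{j\in\mathcal L}\omega_j(E_{jj})_+.$$

Put $\Phi:=\Gamma+Q+R$ and $\nu:=2+\Gamma$. The following lemma takes the place of eigenvalue bounds on a level set. Its main point is (c), where $|E|_X$ grows only linearly in $\Phi$.

**Lemma 3.2** *For every $X\in\mathrm{dom}F$, the following hold.*

**(a)** $\Gamma=\|W^{1/2}E(W^*)^{1/2}\|_F^2$, $\ \mathrm{gap}(X)\le\Phi$, $\ \nu^{-1}W^*\preceq W\preceq\nu W^*$, *and* $\|W^{1/2}E\|_F^2\le\Gamma/a$.

**(b)** *If $\Gamma\le1$, then $m(X)\le9b$ and $|E|_X^2\le27\Gamma/a^2$.*

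**(c)** *If $\Gamma>1$, then $|E|_X\le28\kappa\Gamma+R$.*

**Proof.** (a) The first identity follows from $N=-WEW^*$. If $\mu_i>0$ are the eigenvalues of $W^*X$, then

$$\Gamma=\sum_i(\mu_i+\mu_i^{-1}-2),\qquad\mathrm{gap}(X)=\sum_i(\mu_i-1-\log\mu_i)+Q.$$

Since $\log\mu\ge1-1/\mu$, we have $\mathrm{gap}(X)\le\Gamma+Q\le\Phi$. The formula for $\Gamma$ gives $\nu^{-1}\le\mu_i\le\nu$. The last claim uses $W^*\succeq aI$.

(b) By (a), $W\succeq(a/\nu)I$, so for every value of $\Gamma$,

$$\|E\|_F^2\le\nu\Gamma/a^2.\tag{10}$$

If $\Gamma\le1$, then $W\preceq3bI$ and $1/3\le\omega_j\le3$. Both claims follow.

(c) Let $M$ be the positive semidefinite part of $(X^*)^{1/2}W(X^*)^{1/2}-2I$. Then $W-2W^*\preceq(W^*)^{1/2}M(W^*)^{1/2}$ and $\mathrm{tr}\,M=\sum_i(\mu_i^{-1}-2)_+\le\Gamma$. Hence

$$\sum_{j\in\mathcal L}\omega_j\le2\sum_{j\in\mathcal L}(\omega_j-2)\le2b\Gamma.$$

Put $x_j=X_{jj}+X^*_{jj}$. Since $x_j\le(E_{jj})_++2/a$, we obtain $\Psi:=\sum_{j\in\mathcal L}\omega_jx_j\le R+4\kappa\Gamma$.

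The matrices $X$ and $X^*$ are positive definite with norms at most $\nu/a$. Therefore $E_{ij}^2\le x_ix_j$ and $\|E\mathbf e_j\|^2\le2\nu x_j/a$. Split the sum $|E|_X^2=\sum_{i,j}\omega_i\omega_jE_{ij}^2$ according to whether zero, one or two indices lie in $\mathcal L$. This gives

$$|E|_X^2\le16\|E\|_F^2+8\sum_{j\in\mathcal L}\omega_j\|E\mathbf e_j\|^2+\Psi^2\le\frac{16\nu\Gamma}{a^2}+\frac{16\nu\Psi}a+\Psi^2\le\Big(\frac{8\nu}a+\Psi\Big)^2,$$

where the second inequality uses (10). Finally, $\nu\le3\Gamma$ and $1/a\le\kappa$. ∎

## 4 Iteration Complexity

In this section, we add up (9) over a sweep. The $n$ inequalities hold at $n$ different matrices, so we must control how the inverse changes during the sweep. The next lemma does this by expressing the accumulated change through two triangular truncations of $n\times n$ matrices.

Let $\mathcal U(A)$ be the strictly upper triangular part of $A$. We use the classical bound [5]

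$$\|\mathcal U(A)\|\le\min\{\|A\|_F,\ \log_2(2n)\|A\|\}.\tag{11}$$

To see the second estimate, bisect the index set repeatedly. This writes $\mathcal U(A)$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $A$ that lie in disjoint rows and columns.

**Lemma 4.1** *There is $c_1>0$ with the following property. Suppose a sweep starts at $X$ and decreases $F$ by $\delta$, and let $m=m(X)$. If $m\delta\le c_1$, then, with $\Phi$, $E$ and $\nu$ evaluated at $X$,*

$$\Phi\lesssim\sqrt{m\delta}\,|E|_X+\nu\kappa\,\tau(m)\,\delta.\tag{12}$$

**Proof.** Relabel the indices so that the order is $1,\dots,n$. Let $X_j$ be the iterate before column $j$ is updated, and let $X_{n+1}$ be the final iterate. Put $W_j=X_j^{-1}$ and $\delta_j=F(X_j)-F(X_{j+1})$. We take $c_1\le c_0$, so that Lemma 2.1 applies to every step.

Write $X_{j+1}-X_j=d_j\mathbf e_j^T+\mathbf e_jd_j^T$ and $T=[d_1,\dots,d_n]$. If $I_j$ is the projector onto the first $j-1$ coordinates, then

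$$Z_j:=X_j-X=TI_j+I_jT^T.$$

*The iterates stay comparable.* We claim that

$$\tfrac12W\preceq W_j\preceq2W\qquad\forall j.\tag{13}$$

Suppose this holds for all $i<j$. Then (7) and Lemma 2.1 give $\omega_id_i^TWd_i\lesssim\delta_i$ and $\omega_id_i^T\Omega d_i\lesssim\delta_i$ for $i<j$. Hence

$$\|Z_j\|_X\le2\|W^{1/2}TI_j\Omega^{1/2}\|_F\,\|\Omega^{-1/2}W^{1/2}\|\lesssim\sqrt{m\delta},$$

with a constant independent of $j$ and $c_1$. For small $c_1$ we get $\|Z_j\|_X\le1/2$, which proves (13) by induction. It follows that $m(X_j)\le4m$ and

$$\|W^{1/2}T\Omega^{1/2}\|_F^2\lesssim\delta,\qquad\|\Omega^{1/2}T\Omega^{1/2}\|_F^2\lesssim\delta.\tag{14}$$

*The accumulated change.* Let $Z$ and $Y$ be the matrices whose $j$th columns are $Z_j\mathbf e_j$ and $Z_jW\mathbf e_j$. Then

$$Z=\mathcal U(T^T),\qquad Y=T\,\mathcal U(W)+\mathcal U(T^TW).$$

We have $W\preceq m\Omega$, and Lemma 3.2(a) gives $\|W\|\le\nu b$ and $\omega_j\ge1/\nu$. Since $\mathcal U$ commutes with diagonal scalings, (14) yields

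$$\|\Omega^{1/2}Z\Omega^{1/2}\|_F^2\lesssim\delta,\qquad\|W^{1/2}Z\|_F^2\lesssim m\nu\delta.\tag{15}$$

The matrix $\Omega^{-1/2}W^{1/2}$ has squared spectral norm $m$ and squared Frobenius norm $n$. So (11) gives $\|\mathcal U(\Omega^{-1/2}W)\|^2\le\nu b\,\tau(m)$, and therefore

$$\|W^{1/2}Y\|_F\le\|W^{1/2}T\Omega^{1/2}\|_F\|\mathcal U(\Omega^{-1/2}W)\|+\sqrt m\,\|\Omega^{1/2}T^TW\|_F\lesssim\sqrt{\nu b\,\tau(m)\,\delta},\tag{16}$$

where the last step uses (14) and $m\le\tau(m)$.

*Comparison with the starting point.* We have $(W_j-W)\mathbf e_j=-W_jY\mathbf e_j$ and $(X_j-X^*)\mathbf e_j=(E+Z)\mathbf e_j$. This gives the exact identity

$$\sum_j\Gamma_j(X_j)=\Gamma-\langle N,Z\rangle+\sum_j(Y\mathbf e_j)^TW_j(E+Z)\mathbf e_j.\tag{17}$$

Put $\eta=\nu\kappa\,\tau(m)\,\delta$. From $N=-WEW^*$ and Lemma 3.2(a),

$$\|\Omega^{-1/2}N\Omega^{-1/2}\|_F\le\|\Omega^{-1/2}W^{1/2}\|\,\sqrt\Gamma\,\|(W^*)^{1/2}\Omega^{-1/2}\|\le\sqrt{m\nu b\Gamma}.$$

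Thus $|\langle N,Z\rangle|\lesssim\sqrt{\eta\Gamma}$ by (15). By (13), the last sum in (17) has absolute value at most

$$2\|W^{1/2}Y\|_F\big(\|W^{1/2}E\|_F+\|W^{1/2}Z\|_F\big)\lesssim\sqrt{\eta\Gamma}+\eta,$$

where we used (15), (16) and Lemma 3.2(a). Consequently,

$$\sum_j\Gamma_j(X_j)\ge\tfrac12\Gamma-O(\eta).\tag{18}$$

*Summation.* Apply (9) to column $j$ at $X_j$, and sum over $j$.

The entries $(i,j)$ with $i\ge j$ do not change before step $j$. Hence $\sum_jQ_j(X_j)=Q/2$ and $(X_j-X^*)_{jj}=E_{jj}$. For $j\in\mathcal L$, (13) gives $(W_j-W^*)_{jj}\ge\omega_j/2-1\ge\omega_j/4$. With (18), the left sides add up to at least $\Phi/8-O(\eta)$.

On the right, the predicted decreases add up to $O(m\delta)$ by Lemma 2.1. By (13) and (15),

$$\sum_j\varrho_j(X_j)^2\le4\|\Omega^{1/2}(E+Z)\Omega^{1/2}\|_F^2\lesssim|E|_X^2+\delta.$$

The Cauchy-Schwarz inequality and $m\delta\le\eta$ now give (12). ∎

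We can now prove the main result. In it, $\bar m\in[b,n]$ is any upper bound on $m(X^k)$ along the run. The choice $\bar m=n$, for which $\tau(\bar m)=n$, is always valid.

**Theorem 4.1** *Suppose (3) has a solution. Apply the cyclic BCGD method under Assumption 1, with either stepsize rule of Section 2, from any $X^0\in\mathrm{dom}F$. Then the following hold.*

**(a)** *There is $c>0$ such that a sweep starting at $X$ decreases $F$ by at least*

$$c\,\min\Big\{\frac{\mathrm{gap}(X)}K,\ \frac1{\kappa^2\tau(m(X))}\Big\}.$$

**(b)** *For $\epsilon\in(0,1)$, the number of iterations needed to reach $\mathrm{gap}(X^k)\le\epsilon$ is*

$$O\Big(n\,\tau(\bar m)\,\kappa^2e^0+nK\log\frac2\epsilon\Big).$$

*In particular, it is $O(n^2\kappa^2e^0+nK\log(2/\epsilon))$.*

**Proof.** (a) Let $\delta$ be the decrease and $m=m(X)$. If $m\delta>c_1$, the claim follows from $m\le\kappa^2\tau(m)$. Otherwise (12) holds, and there are two cases.

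If $\Gamma\le1$, then $\nu\le3$, and Lemma 3.2(b) gives

$$\Phi\lesssim\sqrt{b\delta\Phi}/a+\kappa\,\tau(b)\,\delta.$$

Hence $\mathrm{gap}(X)\le\Phi\lesssim K\delta$.

If $\Gamma>1$, then $\nu\le3\Phi$, and Lemma 3.2(c) gives $|E|_X\le28\kappa\Phi$. Dividing (12) by $\Phi$ yields $1\lesssim\kappa\sqrt{m\delta}+\kappa\,\tau(m)\,\delta$. Hence $\delta\gtrsim1/(\kappa^2\tau(m))$.

(b) Let $\bar e=K/(\kappa^2\tau(\bar m))$, so that $\bar e\le2$ by (4). A sweep starting with gap at least $\bar e$ gains at least $c/(\kappa^2\tau(\bar m))$. There are thus at most $\kappa^2\tau(\bar m)e^0/c$ such sweeps. Every later sweep multiplies the gap by at most $1-c/K$. ∎

The next theorem treats a greedy choice of the column, modelled on the Gauss-Southwell-$q$ rule of [15]. All the numbers $\Delta_j$ come from $O(n^2)$ scalar proximal steps, which have closed forms for (1) and (2). The cost per iteration therefore remains $O(n^2)$. The local rate $b/a^2$ is the usual ratio of a block Lipschitz constant to a convexity modulus (cf. [9]); the new part is the global bound.

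**Theorem 4.2** *In the setting of Theorem 4.1, replace the cyclic order by the choice of a column with the largest $\Delta_j$. Then $\mathrm{gap}(X^k)\le\epsilon$ after*

$$O\Big(n\bar m\,\kappa^2e^0+\frac{nb}{a^2}\log\frac2\epsilon\Big)$$

*iterations.*

**Proof.** Let an iteration at $X$ decrease $F$ by $\delta$, and let $m=m(X)$. We claim that

$$n\delta\gtrsim\min\{a^2\,\mathrm{gap}(X)/b,\ 1/(m\kappa^2)\}.$$

This is clear if $\delta>c_0$. Otherwise Lemma 2.1 gives $\Pi:=\sum_j\Delta_j\lesssim nm\delta$. Summing (9) at the single point $X$ gives $\Phi\lesssim\Pi+\sqrt\Pi\,|E|_X$.

If $\Gamma\le1$, Lemma 3.2(b) yields $\Phi\lesssim\Pi/a^2\lesssim nb\delta/a^2$. If $\Gamma>1$, Lemma 3.2(c) yields $1\lesssim\Pi+\kappa\sqrt\Pi$, so $\Pi\gtrsim\kappa^{-2}$. This proves the claim. The iterations are then counted as in Theorem 4.1(b). ∎

## 5 Covariance Selection

In this section, we express the bounds through the data of (1) and (2).

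**Corollary 5.1** *Suppose $\rho_{ii}>0$ for all $i$, and let $\theta=\max_i(1+\hat S_{ii}/\rho_{ii})$. Start (1) from $\mathrm{Diag}(1/(\hat S_{ii}+\rho_{ii}))$, or (2) from $\hat S+\mathrm{Diag}(\rho_{ii})$. Then a solution exists, $1/a\le\theta n$, and $e^0\le n\log\theta$. Hence the method of Theorem 4.1 needs*

$$O\big(n^3\kappa^2\log\theta+nK\log(2/\epsilon)\big)$$

*iterations, where $\kappa\le\theta n^2$ and $K\le2\theta^2n^3$.*

**Proof.** The matrix $\hat X=\hat S+\mathrm{Diag}(\rho_{ii})\succ0$ is feasible for (2), and all feasible matrices have bounded diagonal. So (2) has a solution $X_d$. The optimality conditions show that $X_d^{-1}$ solves (1) and that $\langle X_d^{-1},\hat X-X_d\rangle\le0$. For either problem, bounding a spectral norm by a trace gives

$$\frac1a\le\sum_i(X_d)_{ii}(X_d^{-1})_{ii}\le\theta\sum_i\rho_{ii}(X_d^{-1})_{ii}\le\theta\langle X_d^{-1},\hat X\rangle\le\theta n.$$

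For (2), $\det\hat X\ge\prod_i\rho_{ii}$, and Hadamard's inequality gives $\det X_d\le\prod_i(\hat S_{ii}+\rho_{ii})$. For (1), the initial value is $n+\sum_i\log(\hat S_{ii}+\rho_{ii})$, while

$$F(X)\ge-\log\det X+\sum_i\rho_{ii}X_{ii}\ge n+\sum_i\log\rho_{ii}.$$

In both cases $e^0\le n\log\theta$. The bounds on $\kappa$ and $K$ follow from $b\le n$. ∎

**Remark 1** Suppose $\underline\zeta$ and $\bar\zeta$ are treated as constants, as they are in the bound $O(n^3/\epsilon)$ of [16]. Then $\kappa$ and $\bar m$ are bounded, and the weights $H_{ij}=1$ used for that bound also satisfy Assumption 1. Theorem 4.1 gives $O\big(n\log^2n\,(e^0+\log(2/\epsilon))\big)$ iterations. For (2), moreover, $e^0\le n\log(\bar\zeta/\underline\zeta)$.

## 6 Lower Bounds

In this section, we show how far Theorem 4.1 is sharp. All examples are instances of (2) with $\rho_{ij}=0$, so the entries in $V$ are free and the others are fixed. We use $H_{ij}=\omega_i\omega_j$, a fixed cyclic order, and either limited minimization or the Armijo rule with $\sigma\le1/2$.

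Two examples come from one family. For a $p\times p$ matrix $A\succ0$, let $n=2p$ and

$$X(y)=\begin{pmatrix}A&\mathrm{Diag}(y)\\\mathrm{Diag}(y)&A\end{pmatrix},\tag{19}$$

with $y$ free. The solution is $X(0)$, because its inverse vanishes on $V$. The columns are visited in the order $1,p+1,2,p+2,\dots$, so each $y_t$ is updated twice in succession. Put

$$q_t^\pm=\big((A\pm\mathrm{Diag}(y))^{-1}\big)_{tt},\qquad r_t=\frac{q_t^+-q_t^-}{q_t^++q_t^-}\in(-1,1).$$

The following lemma describes an iteration exactly.

**Lemma 6.1** *An iteration with column $t$ or $p+t$ adds $s=2r_t/(q_t^++q_t^-)$ to $y_t$, decreases $F$ by $\log(1+r_t^2+r_t^4)$, and replaces $r_t$ by $r_t^3$.*

**Proof.** Omit the index $t$ on $q^\pm$ and $r$. We have $W_{tt}=W_{p+t,p+t}=(q^++q^-)/2$ and $W_{t,p+t}=(q^+-q^-)/2$. So the direction is $s$, and the predicted decrease is $2r^2$.

A step $\alpha\in[0,1]$ multiplies $\det(A\pm\mathrm{Diag}(y))$ by $1\pm\alpha sq^\pm=1+\alpha(r^2\pm r)>0$. Hence it multiplies $\det X$ by $1+2\alpha r^2-\alpha^2r^2(1-r^2)$. This factor is nondecreasing on $[0,1]$, and at $\alpha=1$ it equals $1+r^2+r^4\ge\exp(r^2)$. If $r\ne0$, both rules therefore take $\alpha=1$.

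The new values of $q^\pm$ are $q^\pm/(1\pm r+r^2)$, and their ratio is $(1+r^3)/(1-r^3)$. ∎

### 6.1 The initial phase

The next theorem shows that the term $n^2e^0$ is needed even when the solution is well conditioned. In the example, $X$ has two tiny eigenvalues. The iterations trade one against the other and barely change their product.

**Theorem 6.1** *There is an absolute constant $c'>0$ such that, for every sufficiently large even $n$ and every $\Lambda\ge n$, there are an instance with $\kappa\le64$ and a starting point with $\Lambda\le e^0\le3\Lambda$ for which*

$$\mathrm{gap}(X^k)\ge e^0/2\qquad\forall k\le c'n^2e^0.$$

**Proof.** All constants in this proof are absolute, and $p=n/2$ is large. In (19), take

$$y_t^0=\tfrac12\sin\frac{2\pi(t-1)}p,\qquad u_t^2=\frac{(1-\exp(-\Lambda))(1-(y_t^0)^2)}p,\qquad A=I-uu^T.$$

Then $\|u\|^2\le7/8$, so $I\preceq W^*\preceq8I$ and $\kappa\le64$. For $\|y\|_\infty<1$, let $g^\pm=1-\sum_tu_t^2/(1\pm y_t)$. The rank-one update formulas give

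$$\det X(y)=g^+g^-\prod_t(1-y_t^2),\qquad q_t^\pm=\frac1{1\pm y_t}+\frac{u_t^2}{(1\pm y_t)^2g^\pm}.\tag{20}$$

Since $\sum_ty_t^0=0$, we have $g^\pm=\exp(-\Lambda)$ at $y^0$. Thus $X(y^0)\succ0$, and $e^0$ lies between $2\Lambda-2\log8$ and $2\Lambda+p\log(4/3)$. In particular $\Lambda\le e^0\le3\Lambda$.

Call an iterate *trapped* if $\|y-y^0\|_\infty\le1/p$ and $g^\pm\le\exp(-\Lambda/4)$. At such a point, (20) gives

$$\ell_t:=\log\frac{q_t^+}{q_t^-}=\log\frac{g^-}{g^+}+2\log\frac{1-y_t^0}{1+y_t^0}+O(1/p).$$

Hence there is a constant $L\ge1$ such that, with indices taken modulo $p$,

$$|\ell_{t+1}-\ell_t|\le L/p\quad\text{at every trapped iterate.}\tag{21}$$

The starting point is trapped. Let $1\le k\le p^2\Lambda/(4L^2)$, and suppose that $X^0,\dots,X^{k-1}$ are trapped. We first show that, in each of the first $k$ iterations, the index $t$ being updated satisfies $|\ell_t|\le2L/p$.

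Initially $\ell_1=0$. Since $\ell_t=2\,\mathrm{artanh}\,r_t$, the bound implies $|r_t|\le L/p$. By Lemma 6.1 and convexity of $\mathrm{artanh}$ on $[0,1)$, the update multiplies $|\ell_t|$ by at most $r_t^2\le1/2$. The next index is $t$ or $t+1$, so (21) restores the bound.

By Lemma 6.1, the first $k$ iterations therefore decrease $F$ by at most

$$2kL^2/p^2\le\Lambda/2.\tag{22}$$

It remains to show that $X^k$ is trapped. Each step has $|s|\le2/q_t^+=O(p\exp(-\Lambda/4))$. So at $X^k$,

$$\|y-y^0\|_\infty=O(\Lambda^4\exp(-\Lambda/4))\le1/p.$$

Thus $\prod_t(1-y_t^2)$ is within a constant factor of its initial value. By (20) and (22), $g^+g^-=O(\exp(-3\Lambda/2))$, so the smaller of $g^+$ and $g^-$ is $O(\exp(-3\Lambda/4))$.

For the index $t$ just updated, $|\ell_t|\le1$. By (20), $q_t^\pm$ is within a constant factor of $1+1/(pg^\pm)$. Hence both $q_t^+$ and $q_t^-$ are at least a constant times $\exp(3\Lambda/4)/p$. This forces both $g^+$ and $g^-$ to be $O(\exp(-3\Lambda/4))$, so $X^k$ is trapped.

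By induction, (22) holds for all $k\le p^2\Lambda/(4L^2)$. Since $\Lambda\le e^0\le3\Lambda$, the theorem follows. ∎

### 6.2 The linear phase

The last theorem accounts for the two terms of $K$. Part (a) embeds the quadratic example of Sun and Ye [13] in (2); we include a direct proof of the eigenvalue estimate that we need.

**Theorem 6.2** *There is an absolute constant $C$ such that the following hold for all $a\in(0,1/4]$ and all integers $p\ge4$.*

**(a)** *There is an instance with $n=2p$, the given $a$, and $3p/4\le b\le p$, such that for every $k\ge1$,*

$$\limsup_{X^0\to X^*}\ \mathrm{gap}(X^{kn})/e^0\ge\exp(-Cka/b^2).$$

**(b)** *There is an instance with $n=4p+4$, the given $a$, and $b=(p+1)/2$, such that*

$$\limsup_{X^0\to X^*}\ \mathrm{gap}(X^n)/e^0\ge1-Ca^2/b.$$

**Proof.** Taylor remainders below may depend on $a$ and $p$. The constants $C_1,C_2,C_3$ are absolute.

(a) In (19), take $A^{-1}=aI+(1-a)\mathbf 1\mathbf 1^T$. Its entrywise square is $G=(1-h)I+h\mathbf 1\mathbf 1^T$, where $h=(1-a)^2>1/2$. Expansion at $y=0$ gives

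$$q_t^\pm=1\mp(Gy)_t+O(\|y\|^2),\qquad\mathrm{gap}(X(y))=y^TGy+O(\|y\|^3).$$

By Lemma 6.1, an update is a smooth map that adds $-(Gy)_t+O(\|y\|^2)$ to $y_t$. Repeating it has no first-order effect. So the Jacobian of a sweep at $0$ is the Gauss-Seidel iteration matrix $M$ of $G$. The limit superior equals the squared $G$-norm of $M^k$, which is at least $|\lambda|^{2k}$ for every eigenvalue $\lambda$ of $M$.

In the Gauss-Seidel iteration, each new coordinate equals $-h$ times the sum of the preceding $p-1$ values. Hence $(z,\dots,z^p)$ is an eigenvector with eigenvalue $z^p$ whenever $z\ne1$ and

$$z^{p-1}(z-1+h)=h.\tag{23}$$

Write $z=\xi\exp(\mathrm i\phi)$ with $0\le\phi\le2\pi/(p-1)$. The modulus of the left side of (23) is strictly increasing in $\xi\in[1-h,1]$. It is at most $2(1-h)^p<h$ at $\xi=1-h$, and at least $h$ at $\xi=1$. It therefore equals $h$ along a continuous curve $\xi(\phi)$.

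Along this curve, the argument $(p-1)\phi+\arg(z-1+h)$ passes continuously from $0$ to at least $2\pi$. So (23) has a root with $0<\phi\le2\pi/(p-1)$. At this root,

$$|z-1+h|^2=(\xi-1+h)^2+2\xi(1-h)(1-\cos\phi)\le h^2+2a\phi^2.$$

By (23), $\xi^{-2(p-1)}\le1+8a\phi^2$. Since $b\le p$, we obtain $|z^p|^2\ge\exp(-Ca/b^2)$.

(b) Let

$$A_1=\begin{pmatrix}1&a-1\\a-1&1\end{pmatrix},\qquad A_2=\tfrac12(I_p+\mathbf 1\mathbf 1^T),\qquad W^*=\mathrm{Diag}(A_1,A_1,A_2,A_2,A_2,A_2).$$

The free entries are the block $U$ in rows $1,2$ and columns $3,4$, four vectors $z_1,\dots,z_4$, and their transposes. Here $z_j$ lies in row $j$ and in the columns of the $j$th copy of $A_2$. All other entries are fixed at those of $(W^*)^{-1}$, which is thus the solution. We use the natural column order. Up to third-order terms,

$$\mathrm{gap}=\langle U,A_1UA_1\rangle+\sum_{j=1}^4z_j^TA_2z_j.\tag{24}$$

For small $t>0$, start from $U=ta^{-2}\mathbf 1\mathbf 1^T$ and $z_j=t\mathbf 1/(b\sqrt p)$. Then $A_1UA_1=t\mathbf 1\mathbf 1^T$. The first term of (24) equals $4t^2/a^2$, and the sum equals $4t^2/b$. Since $F$ does not increase, all iterates remain within $O(t)$ of $X^*$.

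Up to $O(t^2)$, the direction for column $j\le4$ consists of $-t\mathbf 1/\sqrt p$ in $z_j$ and of one row or column of $-A_1UA_1$ in $U$. As $\alpha\le1$ and $\|A_1\|\le2$, we have $\|A_1UA_1\|_F\le C_1t$ during these four iterations. A step $\alpha$ therefore changes $F$ by at least

$$(b\alpha^2-C_2\alpha)t^2+O(t^3).$$

This change is nonpositive, so $\alpha\le2C_2/b$ for small $t$.

Later columns do not touch $U$. Hence $U$ moves by at most $C_3t/b$ during the sweep, and by convexity the first term of (24) falls by at most $4C_3t^2/b$. The sum in (24) falls by at most its initial value $4t^2/b$. Divide by $e^0$ and let $t\to0$. ∎

**Remark 2** Appending a fixed identity block changes neither $a$, nor $b$, nor the iterates. Given $a\le1/4$ and $4\le b_0\le n/8$, take $p=\lfloor b_0\rfloor$. Both instances then have $b\in[b_0/2,b_0]$. On this class, any valid replacement for $K$ in Theorem 4.1(a) is at least a constant times $b_0/a^2+b_0^2/a$. Thus $K$ is optimal up to $O(\log^2n)$, and up to a constant when $b_0$ is proportional to $n$.

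## 7 Conclusions

We have shown that the complexity of row-and-column BCGD for (3) is controlled by the solution and the initial gap, with no level-set constants. For bounded $\kappa$ and $e^0\ge n$, the initial phase of the cyclic method takes $\Theta(n^2e^0)$ iterations in the worst case. After it, $O(K)$ sweeps suffice for each further digit.

Three questions remain open. We do not know whether the factor $\kappa^2$ in the initial phase is necessary. The starting point in Theorem 6.1 is nearly singular, so well-conditioned starting points may admit a better bound. Finally, Theorem 6.2(b) concerns a single sweep, and it does not show that the rate $b/a^2$ persists over many sweeps.

## References

[1] Beck, A. and Tetruashvili, L., On the convergence of block coordinate descent type methods, SIAM J. Optim. 23 (2013), 2037–2060.

[2] d'Aspremont, A., Banerjee, O., and El Ghaoui, L., First-order methods for sparse covariance selection, SIAM J. Matrix Anal. Appl. 30 (2008), 56–66.

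[3] Friedman, J., Hastie, T., and Tibshirani, R., Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008), 432–441.

[4] Guillot, D., Rajaratnam, B., Rolfs, B. T., Maleki, A., and Wong, I., Iterative thresholding algorithm for sparse inverse covariance estimation, NIPS 2012, arXiv:1211.2532.

[5] Kwapień, S. and Pełczyński, A., The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970), 43–68.

[6] Li, X., Zhao, T., Arora, R., Liu, H., and Hong, M., On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization, J. Mach. Learn. Res. 18 (2018), arXiv:1607.02793.

[7] Lu, Z., Randomized block proximal damped Newton method for composite self-concordant minimization, SIAM J. Optim. 27 (2017), 1910–1942.

[8] Nesterov, Y., Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[9] Nesterov, Y., Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012), 341–362.

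[10] Oswald, P., On the convergence rate of SOR: a worst case estimate, Computing 52 (1994), 245–255.

[11] Park, J., A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, Preprint, arXiv:2612.49630.

[12] Sun, R. and Hong, M., Improved iteration complexity bounds of cyclic block coordinate descent for convex problems, NIPS 2015, arXiv:1512.04680.

[13] Sun, R. and Ye, Y., Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021), 487–520.

[14] Tran-Dinh, Q., Kyrillidis, A., and Cevher, V., Composite self-concordant minimization, J. Mach. Learn. Res. 16 (2015), 371–416.

[15] Tseng, P. and Yun, S., A coordinate gradient descent method for nonsmooth separable minimization, Math. Program. 117 (2009), 387–423.

[16] Yun, S., Tseng, P., and Toh, K.-C., A block coordinate gradient descent method for regularized convex separable optimization and covariance selection, Math. Program. 129 (2011), 331–355. Section and theorem numbers refer to the preprint of March 29, 2010.
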